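# Worst-Case Analysis of a QR Algorithm for Computing Singular Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandrasekaran and Ipsen analysed the unshifted iteration that computes the singular values of a triangular matrix by repeated QR factorisations. Their convergence theorem assumes strongly non-singular singular vector matrices, and its rates degenerate as singular values approach each other. We prove bounds that hold, in exact arithmetic, for every real non-singular upper triangular matrix of order $n$ and depend on neither its singular values nor its singular vectors.

Partition the iterates after row and column $k$. The arctangents of the singular values of $R_{11}^{-1}R_{12}$, summed over all iterations, never exceed $\pi k(n-k)$. This is the exact supremum for every prescribed set of distinct singular values. We also determine the supremum when there are multiple singular values.

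For $0<\eta\le1$, at most $4k(n-k)/\eta$ iterates have $\|R_{11}^{-1}R_{12}\|_F>\eta$, and fewer than $60n^2/\eta$ iterates fail to be diagonal to relative accuracy $\eta$. The sorted diagonal of each remaining iterate gives all singular values to relative accuracy $\eta$. For $\eta\le 1/2$ both counts are optimal up to absolute constants, even as bounds on the first iterate that passes the test.

## 1 Introduction

The subject of this paper is the iteration

$$R^{(0)}=R,\qquad {R^{(i)}}^T=Q^{(i+1)}R^{(i+1)},\qquad i\ge0, \tag{1.1}$$

where $R$ is a real non-singular upper triangular matrix of order $n$ with singular values $\sigma_1\ge\dots\ge\sigma_n$, and each step is a QR factorisation. We work in exact arithmetic and use no shifts or pivoting.

The main theorem of Chandrasekaran and Ipsen, Theorem 3.7.1 in [2], assumes that all leading principal submatrices of the singular vector matrices are non-singular. It shows that the tangent of the angle between the leading $k$ singular vectors and the first $k$ coordinate vectors shrinks by a factor of $\sigma_{k+1}/\sigma_k$ per step, and that the singular values converge at the squared rate. The resulting iteration counts grow without bound as the gap closes or the initial angle approaches $\pi/2$.

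Later analyses also depend on the gaps or on the starting point. Mathias and Stewart [11] treat a block version with separated diagonal blocks. Huckaby and Chan [8] bound the errors of Stewart's QLP decomposition [15] in terms of the gap ratio. Zhao [18] obtains exact entrywise asymptotics for subspace iteration and the QR algorithm, for eigenvalues of distinct moduli and generic starting matrices. Bounds for randomised subspace iteration [6, 14] need not assume a gap, but they rely on the quality of a random start. The determinant argument behind the classical convergence proof for the Cholesky LR algorithm [17] needs neither. It gives $O(k\eta^{-2}\log(\sigma_1/\sigma_n))$ steps until the off-diagonal block has relative size $\eta$, which depends on the condition number. We know of no earlier bound for (1.1) in terms of $n$ and $\eta$ alone.

Section 2 interprets the off-diagonal block of an iterate as the length of a step taken by a subspace.

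In Section 3 we follow the angles with *all* dominant singular subspaces at once, and show that their total decrease pays for the step. This gives the exact worst case of the total path length. It removes the hypothesis on the singular vectors from the theorem in [2], and it recovers the rates for simple singular values when that hypothesis holds. Monotone quantities for subspace iteration appear in [2, 10], and path lengths of gradient flows are studied in [7]. What is new here is the inequality between the step and the decrease, together with its sharpness.

In Section 4 we count the iterates that cannot be deflated. Pfrang, Deift and Menon [12] studied deflation times for random matrices and stressed that deflation differs from asymptotic convergence. We show that the worst case is of order $k(n-k)/\eta$ for one block, and of order $n^2/\eta$ for the whole matrix. Adding the block bounds over $k$ would give only $n^3/\eta$, so the second result needs a separate argument. It uses the interpolation of the QR algorithm by the Toda flow [3, 16], and the idea, familiar from Brockett [1], that such flows sort.

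Section 5 summarises the results and their limits.

### Notation

The two-norm, Frobenius norm and trace norm are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We write $\mathcal E_J$ for the span of the coordinate vectors $e_a$, $a\in J$, and $\mathcal E_m$ for $\mathcal E_{\{1,\dots,m\}}$. The principal angles between subspaces of dimensions $k$ and $m$ are $\theta_1\le\dots\le\theta_{\min\{k,m\}}$, and $\tan(\pi/2)=\infty$. For subspaces of equal dimension,

$$\operatorname{dist}(\mathcal Y,\mathcal Z)=\sum_j\theta_j(\mathcal Y,\mathcal Z).$$

This is a metric, because every symmetric gauge function of the principal angles is one [13]. A diagonal matrix is *ordered* if its diagonal is positive and non-increasing.

## 2 The Algorithm

We normalise all triangular matrices to have positive diagonals. Changes of sign do not affect the quantities that we bound.

### 2.1 Relation to Subspace Iteration

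Let $R=U^{(0)}\Sigma {V^{(0)}}^T$ be an SVD with $\Sigma$ ordered. As in Section 3.4 of [2], the iterates have SVDs $R^{(i)}=U^{(i)}\Sigma{V^{(i)}}^T$ with $V^{(i+1)}=U^{(i)}$ and $U^{(i+1)}={Q^{(i+1)}}^TV^{(i)}$. In terms of $W_i={V^{(i)}}^T$,

$$\Sigma W_i=W_{i+1}R^{(i)},\qquad Q^{(i+1)}=W_i^TW_{i+2}. \tag{2.1}$$

Conversely, any ordered $\Sigma$ and orthogonal $W_0$ define a matrix $R$ through the QR factorisation $\Sigma W_0=W_1R$.

Fix $1\le k<n$, and let $\mathcal Y_i$ be the span of the first $k$ columns of $W_i$. By (2.1), $\mathcal Y_i=\Sigma^i\mathcal Y_0$. The principal angles between $\mathcal Y_i$ and $\mathcal E_m$ equal those between $\mathcal E_k$ and the span of the first $m$ columns of $V^{(i)}$. We write $\theta_k^{(i)}$ for the largest angle when $m=k$. In the notation of [2], $\theta_k^{(i)}=\theta_{v,k}^{(i)}$ and $\theta_k^{(i+1)}=\theta_{u,k}^{(i)}$.

### 2.2 The Off-Diagonal Block as a Step Length

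Partition all matrices so that the (1,1) block has order $k$, and define

$$T_k^{(i)}=\bigl(R_{11}^{(i)}\bigr)^{-1}R_{12}^{(i)},\qquad \ell_k^{(i)}=\sum_j\arctan\sigma_j\bigl(T_k^{(i)}\bigr),\qquad v_k^{(i)}=\det R_{11}^{(i)}.$$

One step $R^T=Q\hat R$ gives $R_{11}^T=Q_{11}\hat R_{11}$ and $R_{12}^T=Q_{21}\hat R_{11}$. Hence $Q_{11}$ is non-singular, $T_k^T=Q_{21}Q_{11}^{-1}$, and

$$I+T_kT_k^T=(Q_{11}Q_{11}^T)^{-1}.$$

By (2.1), the singular values of $Q_{11}^{(i+1)}$ are the cosines of the principal angles $\varphi_j^{(i)}$ between $\mathcal Y_i$ and $\mathcal Y_{i+2}$. The non-zero singular values of $T_k^{(i)}$ are therefore the non-zero tangents of these angles, and

$$\ell_k^{(i)}=\operatorname{dist}(\mathcal Y_i,\mathcal Y_{i+2}),\qquad \|R_{12}^{(i)}\|_*\le\sigma_1\|Q_{21}^{(i+1)}\|_*\le\sigma_1\ell_k^{(i)}. \tag{2.2}$$

Taking determinants,

$$\frac{v_k^{(i)}}{v_k^{(i+1)}}=\prod_j\cos\varphi_j^{(i)}=\det\Bigl(I+T_k^{(i)}{T_k^{(i)}}^T\Bigr)^{-1/2}. \tag{2.3}$$

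## 3 Monotonicity and Path Length

In this section we bound $\sum_i\ell_k^{(i)}$ and show that the bound cannot be lowered. Throughout, $\mathcal Z$ is a subspace of dimension $k$, and

$$\Theta_m(\mathcal Z)=\sum_j\theta_j(\mathcal Z,\mathcal E_m),\qquad 1\le m<n.$$

### 3.1 Angles with the Dominant Subspaces

By the minimax theorem for singular values,

$$\theta_j(\mathcal Z,\mathcal E_m)=\min_{\mathcal S\subseteq\mathcal Z,\ \dim\mathcal S=j}\ \ \max_{0\ne x\in\mathcal S}\angle(x,\mathcal E_m).$$

Let $D=\operatorname{diag}(d_1,\dots,d_n)$ be ordered. It stretches the first $m$ coordinates of a vector by at least $d_m$, and the others by at most $d_{m+1}$. Applying this to each $x$ gives the standard estimate

$$\tan\theta_j(D\mathcal Z,\mathcal E_m)\le\frac{d_{m+1}}{d_m}\tan\theta_j(\mathcal Z,\mathcal E_m). \tag{3.1}$$

In particular, $\Theta_m(D\mathcal Z)\le\Theta_m(\mathcal Z)$ for every $m$.

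We also need the size of $\Theta_m$. Since $\dim(\mathcal Z\cap\mathcal E_m)\ge k+m-n$, the number of non-zero angles is at most

$$\nu(k,m)=\min\{k,m\}-\max\{0,k+m-n\}=\min\{k,m,n-k,n-m\}.$$

Suppose the set $\{n-k+1,\dots,n\}$ is turned into $\{1,\dots,k\}$ by moves that lower one element by one. There are $k(n-k)$ moves, and exactly $\nu(k,m)$ of them go from $m+1$ to $m$. Thus $\sum_{m=1}^{n-1}\nu(k,m)=k(n-k)$.

Let $\theta$ be the largest angle between $\mathcal Z$ and $\mathcal E_k$. If $m\ge k$, every vector in $\mathcal Z$ is within $\theta$ of $\mathcal E_m$. If $m\le k$, every vector in $\mathcal E_m$ is within $\theta$ of $\mathcal Z$. In both cases

$$\Theta_m(\mathcal Z)\le\nu(k,m)\,\theta. \tag{3.2}$$

### 3.2 The Effect of One Gap

Let $D_m=\operatorname{diag}(cI_m,I_{n-m})$ with $c\ge1$. Take as an orthonormal basis $z_1,\dots,z_k$ of $\mathcal Z$ the right singular vectors of the orthogonal projection from $\mathcal Z$ to $\mathcal E_m$. Write $z_j=x_j+y_j$ with $x_j\in\mathcal E_m$ and $y_j\perp\mathcal E_m$. The $x_j$ are mutually orthogonal, and hence so are the $y_j$. The spaces $\operatorname{span}\{x_j,y_j\}$ are therefore mutually orthogonal.

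Let $\alpha_j=\angle(z_j,\mathcal E_m)$. The vector $D_mz_j=cx_j+y_j$ stays in the $j$th of these spaces. It makes an angle $\hat\alpha_j\le\alpha_j$ with $\mathcal E_m$, and the angle $\alpha_j-\hat\alpha_j$ with $z_j$. So the principal angles between $\mathcal Z$ and $D_m\mathcal Z$ are the numbers $\alpha_j-\hat\alpha_j$.

The $\alpha_j$ are the principal angles between $\mathcal Z$ and $\mathcal E_m$, together with $k-\min\{k,m\}$ right angles. The same holds for the $\hat\alpha_j$ and $D_m\mathcal Z$. Consequently

$$\operatorname{dist}(\mathcal Z,D_m\mathcal Z)=\Theta_m(\mathcal Z)-\Theta_m(D_m\mathcal Z). \tag{3.3}$$

### 3.3 The Effect of All Gaps

An ordered matrix factors as $D=d_nD_{n-1}\cdots D_1$, where $D_m$ is as above with $c=d_m/d_{m+1}$. Put $\mathcal Z_0=\mathcal Z$ and $\mathcal Z_m=D_m\mathcal Z_{m-1}$, so that $\mathcal Z_{n-1}=D\mathcal Z$.

All factors are ordered, so (3.1) gives $\Theta_m(\mathcal Z_{m-1})\le\Theta_m(\mathcal Z)$ and $\Theta_m(\mathcal Z_m)\ge\Theta_m(D\mathcal Z)$. With (3.3),

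$$\operatorname{dist}(\mathcal Z_{m-1},\mathcal Z_m)=\Theta_m(\mathcal Z_{m-1})-\Theta_m(\mathcal Z_m)\le\Theta_m(\mathcal Z)-\Theta_m(D\mathcal Z).$$

The left side vanishes if $d_m=d_{m+1}$. The triangle inequality now proves the key estimate.

**Theorem 3.3.1** *For every ordered diagonal matrix $D$ and every subspace $\mathcal Z$ of dimension $k$,*

$$\operatorname{dist}(\mathcal Z,D\mathcal Z)\le\sum_{m:\ d_m>d_{m+1}}\bigl(\Theta_m(\mathcal Z)-\Theta_m(D\mathcal Z)\bigr).$$

### 3.4 Convergence of the Iterates

Define

$$N_k=\sum_{m:\ \sigma_m>\sigma_{m+1}}\nu(k,m),\qquad \Psi_k^{(i)}=\sum_{m:\ \sigma_m>\sigma_{m+1}}\Theta_m(\mathcal Y_i).$$

Then $N_k\le k(n-k)$, with equality exactly when the singular values are distinct. The sequence $\Psi_k^{(i)}$ is non-negative and non-increasing. Let $\epsilon_k^{(i)}$ be its excess over its limit. By (3.2),

$$0\le\epsilon_k^{(i+1)}\le\epsilon_k^{(i)}\le N_k\theta_k^{(i)}.$$

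Theorem 3.3.1 with $D=\Sigma^2$ gives $\ell_k^{(i)}\le\epsilon_k^{(i)}-\epsilon_k^{(i+2)}$, and therefore

$$\ell_k^{(i)}+\ell_k^{(i+2)}+\ell_k^{(i+4)}+\dots\le\epsilon_k^{(i)}. \tag{3.4}$$

By (2.2), $R_{12}^{(i)}\to0$ for every $k$. By (2.3), $v_k^{(i)}$ is non-decreasing, and it is at most $\sigma_1^k$, so it has a limit $v_k^{(\infty)}$. With $v_0^{(i)}=1$ and $v_n^{(i)}=\det R$, the diagonal entries are $r_{kk}^{(i)}=v_k^{(i)}/v_{k-1}^{(i)}$. Hence $R^{(i)}$ converges to a diagonal matrix, which contains the singular values in some order.

Suppose $\epsilon_k^{(i)}<\pi/2$. We have $\cos\alpha\cos\beta\ge\cos(\alpha+\beta)$ for non-negative angles with $\alpha+\beta\le\pi/2$. Multiply (2.3) over all steps from $i$ on, and apply (3.4) to the even and odd steps separately. This yields

$$\cos^2\epsilon_k^{(i)}\le\cos\epsilon_k^{(i)}\cos\epsilon_k^{(i+1)}\le v_k^{(i)}/v_k^{(\infty)}\le1. \tag{3.5}$$

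The same is trivially true for $k=0$ and $k=n$, where we set $\epsilon_k^{(i)}=0$.

### 3.5 Sharpness

Fix $\Sigma$, and let $\Lambda(\mathcal Z)=\sum_{i\ge0}\operatorname{dist}(\Sigma^i\mathcal Z,\Sigma^{i+2}\mathcal Z)$. By (3.4), $\Lambda\le\pi N_k$. We construct subspaces for which $\Lambda$ is arbitrarily close to this value.

For a set $J$ of $k$ indices, let $p_J(\mathcal Z)$ be the minor on rows $J$ of a basis matrix for $\mathcal Z$, and let $\sigma_J=\prod_{a\in J}\sigma_a$. Say that $J$ *leads* $\mathcal Z$ if $p_J\neq0$, and $\sigma_K<\sigma_J$ for every other $K$ with $p_K\ne0$. Multiplication by $\Sigma^i$ multiplies $p_K$ by $\sigma_K^i$, so in this case $\Sigma^i\mathcal Z\to\mathcal E_J$.

Let $J$ lead $\mathcal Z$, and take $b\in J$ and $a\notin J$ with $\sigma_a>\sigma_b$. Put

$$J'=J\cup\{a\}\setminus\{b\},\qquad\mathcal Z_\tau=(I+\tau e_ae_b^T)\mathcal Z,\qquad\tau\ne0.$$

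The minor $p_K$ changes only if $a\in K$ and $b\notin K$, and then it changes by $\pm\tau p_{K\cup\{b\}\setminus\{a\}}(\mathcal Z)$. Since $\sigma_{J'}>\sigma_J$, we have $p_{J'}(\mathcal Z)=0$ and $p_{J'}(\mathcal Z_\tau)=\pm\tau p_J(\mathcal Z)\ne0$. Any other $K$ with $p_K(\mathcal Z_\tau)\ne0$ satisfies $\sigma_K<\sigma_J\sigma_a/\sigma_b=\sigma_{J'}$. Thus $J'$ leads $\mathcal Z_\tau$.

Given $\gamma>0$, choose $i_0$ so large that

- the terms with $i<i_0$ sum to more than $\Lambda(\mathcal Z)-\gamma$;
- $\Sigma^{i_0}\mathcal Z$ and $\Sigma^{i_0+1}\mathcal Z$ are at distance less than $\gamma$ from $\mathcal E_J$.

For small $\tau$ these strict inequalities persist when the iterates of $\mathcal Z$ are replaced by those of $\mathcal Z_\tau$. The latter converge to $\mathcal E_{J'}$, which is at distance $\pi/2$ from $\mathcal E_J$. The remaining even terms and the remaining odd terms therefore each sum to at least $\pi/2-\gamma$. Hence

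$$\Lambda(\mathcal Z_\tau)\ge\Lambda(\mathcal Z)+\pi-3\gamma.$$

Start with $J=\{n-k+1,\dots,n\}$ and $\mathcal Z=\mathcal E_J$. Of the moves in Section 3.1, exactly $N_k$ pass from one group of equal singular values to the next. Whether such a move is available depends only on how many elements of $J$ lie in the two groups. So we can make $N_k$ successive exchanges with $\sigma_a>\sigma_b$, and obtain $\Lambda\ge N_k(\pi-3\gamma)$. By Section 2.1, the resulting subspace is $\mathcal Y_0$ for a triangular matrix with singular values $\Sigma$.

The hypothesis of [2] does not lower the supremum. For small $t\ne0$ the orthogonal QR factor of $W_0+tI$ is strongly non-singular, and it tends to $W_0$ as $t\to0$. By (2.1), $W_1$ inherits this property. Finally, $\Lambda$ is lower semicontinuous, being a supremum of continuous partial sums.

### 3.6 Summary

Sections 3.1, 3.4 and 3.5 together prove our main theorem.

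**Theorem 3.6.1** *Let $R$ be a real non-singular upper triangular matrix of order $n$, and let $1\le k<n$. The iteration (1.1) has the following properties.*

*(a) For all $i$, $j$ and $m$,*

$$\tan\theta_j(\mathcal Y_{i+1},\mathcal E_m)\le\frac{\sigma_{m+1}}{\sigma_m}\tan\theta_j(\mathcal Y_i,\mathcal E_m).$$

*(b) For every $i\ge0$,*

$$\sum_{l\ge i}\ell_k^{(l)}\ \le\ \epsilon_k^{(i)}+\epsilon_k^{(i+1)}\ \le\ N_k\bigl(\theta_k^{(i)}+\theta_k^{(i+1)}\bigr)\ \le\ \pi N_k\ \le\ \pi k(n-k).$$

*In particular, $\sum_{i\ge0}\|R_{12}^{(i)}\|_*\le\pi k(n-k)\|R\|$.*

*(c) The iterates converge to a diagonal matrix. If $1\le j\le n$ and both $\epsilon_j^{(i)}$ and $\epsilon_{j-1}^{(i)}$ are less than $\pi/2$, then*

$$\cos^2\epsilon_j^{(i)}\le r_{jj}^{(i)}/r_{jj}^{(\infty)}\le\sec^2\epsilon_{j-1}^{(i)}.$$

*(d) Among all $R$ with any prescribed positive singular values, the supremum of $\sum_{i\ge0}\ell_k^{(i)}$ equals $\pi N_k$. The same holds among those with strongly non-singular singular vector matrices.*

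### 3.7 Consequences

Part (a) and the mere fact of convergence are classical. The new content lies in the bounds (b) and (c) and in the exact value (d).

Under the hypothesis of [2], part (a) with $m=k$ gives $\theta_k^{(i)}\le(\sigma_{k+1}/\sigma_k)^i\tan\theta_k^{(0)}<\infty$. Suppose also that $\sigma_j$ is simple, and let $\rho$ be the larger of $\sigma_j/\sigma_{j-1}$ and $\sigma_{j+1}/\sigma_j$, omitting a ratio that does not exist. Then $v_j^{(\infty)}=\sigma_1\cdots\sigma_j$, and likewise for $j-1$, so $r_{jj}^{(\infty)}=\sigma_j$. Part (c) bounds the relative error by $O(\rho^{2i})$, which is the rate in [2]. The constant does not involve the spread of the singular values. When the gaps close or the hypothesis fails, part (b) still holds with the same bound $\pi k(n-k)$.

The result carries over to the unshifted QR algorithm for a positive definite matrix $A=R^TR$. Its iterates are $A^{(i)}={R^{(2i)}}^TR^{(2i)}$, by Section 2.1 of [2]. Since $A_{21}=R_{12}^TR_{11}$, we obtain from (2.2) and (3.4)

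$$\sum_{i\ge0}\|A_{21}^{(i)}\|_*\le\frac\pi2\,k(n-k)\,\|A\|.$$

## 4 Deflation and Iteration Counts

Let $0<\eta\le1$. We call an iterate *$\eta$-deflatable at $k$* if $\|T_k\|_F\le\eta$. We call it *$\eta$-diagonal* if it equals $D(I+X)$, where $D$ is its diagonal and $\|X\|_F\le\eta$.

Both are multiplicative criteria in the sense of [4, 5]. Since

$$R=\begin{pmatrix}R_{11}&\\&R_{22}\end{pmatrix}\begin{pmatrix}I&T_k\\&I\end{pmatrix},$$

both tests write the iterate as $\tilde R(I+E)$ with $\|E\|\le\eta$, where $\tilde R$ is block diagonal or diagonal. Hence

$$|\sigma_j-\sigma_j(\tilde R)|\le\eta\,\sigma_j(\tilde R),\qquad 1\le j\le n. \tag{4.1}$$

### 4.1 Deflation at One Position

Suppose $\|T_k^{(i)}\|_F>\eta$. The arctangent is subadditive and concave on $[0,\infty)$, so

$$\ell_k^{(i)}\ge\arctan\|T_k^{(i)}\|_*>\arctan\eta\ge\pi\eta/4.$$

By Theorem 3.6.1(b), this happens for at most $4N_k/\eta$ indices $i$.

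The next four subsections treat the whole matrix. We find a non-negative function $G$ whose integral over all time is at most $2n(n-1)$. We then show that each iterate that is not $\eta$-diagonal forces a fixed amount of this integral into a nearby interval of length $O(1/\eta)$.

### 4.2 Relation to the Toda Flow

Let $H=\log\Sigma=\operatorname{diag}(h_1,\dots,h_n)$. For real $t$ consider the QR factorisation $e^{tH}W_0=W(t)S(t)$. It is smooth in $t$, and $W(i)=W_i$ by (2.1). Write

$$L=W^THW=\Delta+M,\qquad M=A+A^T,$$

where $\Delta=\operatorname{diag}(\delta_1,\dots,\delta_n)$ and $A$ is strictly lower triangular.

Differentiating the factorisation gives $L=W^TW'+S'S^{-1}$. The first term is skew-symmetric and the second is upper triangular. Thus, as in [3, 16],

$$W'=WB,\qquad L'=LB-BL,\qquad B=A-A^T. \tag{4.2}$$

Let $P_j$ be the orthogonal projector onto the first $j$ columns of $W$, for $0\le j\le n$. By (4.2), $P_j'=HP_j+P_jH-2P_jHP_j$. Since $(P_j)_{aa}=\sum_b(P_j)_{ab}^2$, any numbers $s(a)$ satisfy

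$$\sum_as(a)(P_j')_{aa}=2\sum_{a,b}s(a)(h_a-h_b)(P_j)_{ab}^2=\sum_{a,b}\bigl(s(a)-s(b)\bigr)(h_a-h_b)(P_j)_{ab}^2. \tag{4.3}$$

### 4.3 Counting Inversions

Each column of $W$ defines a probability distribution $\mu_j(a)=W_{aj}^2$. Put

$$G=\sum_j\sum_{a,b}\mu_j(a)\mu_j(b)\,|h_a-h_b|,\qquad F=\sum_{j<l}\sum_{a,b}\mu_j(a)\mu_l(b)\operatorname{sgn}(h_a-h_b).$$

When $W$ is a permutation matrix, $F$ is the number of correctly ordered pairs minus the number of inversions, as in Kendall's rank correlation [9]. In general $|F|\le n(n-1)/2$.

Let $s_j(a)=\sum_b\mu_j(b)\operatorname{sgn}(h_a-h_b)$, which is a non-decreasing function of $h_a$. Then

$$F'=\sum_j\sum_a\mu_j'(a)g_j(a),\qquad g_j=\sum_{l>j}s_l-\sum_{l<j}s_l .$$

We have $\mu_j(a)=(P_j-P_{j-1})_{aa}$, $g_j-g_{j+1}=s_j+s_{j+1}$, and $P_0'=P_n'=0$. Summation by parts and (4.3) give

$$F'=\sum_{j=1}^n\sum_as_j(a)(P_j'+P_{j-1}')_{aa}=\sum_{j=1}^n\sum_{a,b}\bigl(s_j(a)-s_j(b)\bigr)(h_a-h_b)\Bigl[(P_j)_{ab}^2+(P_{j-1})_{ab}^2\Bigr].$$

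All terms are non-negative. The bracket is at least $\frac12(P_j-P_{j-1})_{ab}^2=\frac12\mu_j(a)\mu_j(b)$. Using $\sum_a\mu_j(a)s_j(a)=0$, we find

$$F'\ge\sum_j\sum_a\mu_j(a)s_j(a)h_a=\sum_j\sum_{a,b}\mu_j(a)\mu_j(b)\,h_a\operatorname{sgn}(h_a-h_b)=\tfrac12G.$$

Therefore

$$\int_{-\infty}^\infty G\,dt\le2n(n-1). \tag{4.4}$$

### 4.4 A Differential Inequality

We now relate $G$ to the squared speed $u=\|B\|_F^2=\|M\|_F^2$. Split $L'=K+C$, where

$$K=\Delta B-B\Delta,\qquad C=MB-BM=2(A^TA-AA^T).$$

Both matrices are symmetric. The matrix $K$ has zero diagonal, and $K_{ij}=(\delta_i-\delta_j)M_{ij}$ for $i>j$. Since $\operatorname{tr}(A^TAAA^T)\ge0$, we have $\|C\|_F^2\le8\|A\|_F^4=2u^2$. The diagonal of $C$ is $\Delta'$, that is,

$$\delta_l'=2\Bigl(\sum_{i>l}M_{il}^2-\sum_{j<l}M_{lj}^2\Bigr).$$

The sum $u+\sum_l\delta_l^2=\|H\|_F^2$ is constant, so $u'=4\sum_{i>j}(\delta_i-\delta_j)M_{ij}^2$. The formula for $\delta_l'$ also shows that $\sum_{i>j}(\delta_i'-\delta_j')M_{ij}^2=-\frac12\|\Delta'\|_F^2$. A second differentiation therefore gives

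$$u''=-2\|\Delta'\|_F^2+4\|K\|_F^2+4\operatorname{tr}(KC).$$

Because $K$ has zero diagonal, $4\operatorname{tr}(KC)\ge-2\|K\|_F^2-2\|C-\Delta'\|_F^2$. Hence

$$u''\ge2\|K\|_F^2-2\|C\|_F^2\ge2\|K\|_F^2-4u^2. \tag{4.5}$$

Next consider the moments $\omega_p=\sum_j\sum_a\mu_j(a)|h_a-\delta_j|^p$. As $\delta_j$ is the mean of $h$ under $\mu_j$, Jensen's inequality gives $\omega_1\le G$. Moreover,

$$\omega_2=\sum_j\|(L-\delta_jI)e_j\|^2=u,\qquad\omega_4=\sum_j\|(L-\delta_jI)^2e_j\|^2 .$$

From $(L-\delta_jI)^2e_j=(\Delta-\delta_jI)Me_j+M^2e_j$ and (4.5) we get

$$\omega_4\le(\|K\|_F+u)^2\le2\|K\|_F^2+2u^2\le u''+6u^2.$$

Hölder's inequality $\omega_2^3\le\omega_1^2\omega_4$ now yields

$$u^3\le G^2\,(u''+6u^2),\qquad u''+6u^2\ge0. \tag{4.6}$$

### 4.5 Nearly Diagonal Iterates

Let $\zeta>0$. We first show that

$$u(t_0)\ge\zeta^2\quad\Longrightarrow\quad\int_{t_0-1/\zeta}^{t_0+1/\zeta}G\,dt\ge\frac38. \tag{4.7}$$

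We use a standard point-selection argument. Let $f_r(t)=\frac12\max\{r-|t-t_0|,0\}$. The maximum of $f_r^2u$ over $t$ is continuous in $r$. It is zero for $r=0$ and at least $1/4$ for $r=1/\zeta$. Choose $r\le1/\zeta$ for which it equals $1/4$, and let $t_1$ be a point where it is attained. Put

$$f(t)=\max\{f_r(t_1)-\tfrac12|t-t_1|,\,0\}.$$

Then $0\le f\le f_r$. So $f$ is supported in the interval in (4.7), and $f^2u\le1/4$ with equality at $t_1$.

By (4.6) and the inequality between arithmetic and geometric means,

$$G+G+f^3(u''+6u^2)\ge3fu .$$

Away from $t_1$ the function $f^3$ is twice continuously differentiable, with $(f^3)''=\frac32f$. At $t_1$ its derivative jumps by $-3f(t_1)^2$. Thus

$$\int f^3u''=\frac32\int fu-\frac34,\qquad 6\int f^3u^2\le\frac32\int fu .$$

Integrating the previous inequality over the support of $f$ gives $2\int G\ge3/4$, which proves (4.7).

Now set $2\zeta=\eta/(1+\eta)$, and suppose that $u<\zeta^2$ throughout $[i,i+2]$. By (2.1) and (4.2),

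$$\|Q^{(i+1)}-I\|_F=\|W(i+2)-W(i)\|_F\le2\zeta.$$

Write $R^{(i)}=D(I+X)$. Then $I+X^T=Q^{(i+1)}Z$, where $Z=R^{(i+1)}D^{-1}$ is upper triangular and $\|Z\|=\|I+X\|\le1+\|X\|_F$. So $X^T$ is the strictly lower triangular part of $(Q^{(i+1)}-I)Z$, and $\|X\|_F\le2\zeta(1+\|X\|_F)$. This means $\|X\|_F\le\eta$.

If $R^{(i)}$ is not $\eta$-diagonal, it follows from (4.7) that the integral of $G$ over $[i-1/\zeta,\ i+2+1/\zeta]$ is at least $3/8$. A real number lies in at most $2/\zeta+3=4/\eta+7$ of these intervals. By (4.4), the number of such $i$ is at most

$$\frac{16}3\,n(n-1)\Bigl(\frac4\eta+7\Bigr)<\frac{60n^2}\eta .$$

### 4.6 Slowly Deflating Matrices

The exchanges in Section 3.5 may be far apart in time. To delay the *first* deflation we need them to follow each other without a pause.

Assume first that $k\le q=n-k$, and let $N=kq$. Number the coordinates backwards as $b=0,\dots,n-1$, and give coordinate $b$ the singular value $\exp(\lambda b)$, where $\lambda=6\eta$. With $z=2^{-(q+1)}$, let $\mathcal Y_0$ be the column space of

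$$Y_{bj}=2^{-b^2/2+(k-1)b}\,z^{(j-1)b},\qquad 1\le j\le k.$$

By Vandermonde's formula, the minor on rows $b_1>\dots>b_k$ has modulus

$$\prod_j2^{-b_j^2/2+(k-1)b_j}z^{(j-1)b_j}\ \prod_{l<j}\bigl(1-z^{b_l-b_j}\bigr).$$

The last product is at most $1$, and at least $1-(k-1)z/(1-z)\ge1-(q-1)/(2^{q+1}-1)\ge6/7$.

Write $b_j=x_j+k-j$, so that $q\ge x_1\ge\dots\ge x_k\ge0$. Up to a factor common to all minors, the square of the first product is

$$\prod_j2^{-x_j^2-2q(j-1)x_j}=\prod_{c\in J(x)}2^{-(2c-1)},\qquad J(x)=\{(j-1)q+t:\ 1\le j\le k,\ 1\le t\le x_j\}.$$

The map $x\mapsto J(x)$ is injective, and $J(x)$ has $s=\sum_jx_j$ elements. For each $0\le s\le N$ the set $\{1,\dots,s\}$ occurs, and its product is $2^{-s^2}$. The sum of the products over *all* sets of $s$ positive integers is

$$2^{-s^2}\prod_{l=1}^s(1-4^{-l})^{-1}\le\tfrac32\,2^{-s^2}.$$

Hence, up to the common factor, the squared minors with a given $s$ add up to

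$$\alpha_s2^{-s^2},\qquad \tfrac{36}{49}\le\alpha_s\le\tfrac32 .$$

Put $g(i)=\sum_{s=0}^N\alpha_s2^{-s^2}\exp(2\lambda si)$. By (2.1), the Gram determinant of the first $k$ columns of $\Sigma^iW_0$ is $(v_k^{(0)}\cdots v_k^{(i-1)})^2$. By the Cauchy–Binet formula it is also $c_0c_1^i\,g(i)$, for constants $c_0,c_1>0$. So (2.3) becomes

$$\det\Bigl(I+T_k^{(i)}{T_k^{(i)}}^T\Bigr)=\frac{g(i)g(i+2)}{g(i+1)^2}=\sum_{s,t}w_sw_t\cosh\bigl(2\lambda(s-t)\bigr).$$

Here the weights $w_s$ sum to one and are proportional to $\alpha_s2^{-(s-y)^2}$, with $y=\lambda(i+1)/\ln2$.

If $i+1\le N/(9\eta)$ then $y\le N$, so there is an integer $s$ with $0\le s\le y\le s+1\le N$. We have $(y-s)^2+(s+1-y)^2\le1$ and $\sum_t2^{-(t-y)^2}\le2\sum_{l\ge0}2^{-l^2}<3.13$. Therefore

$$2w_sw_{s+1}\ge\frac{(36/49)^2}{(3/2)^2\,(3.13)^2}>\frac1{41}.$$

Since $\cosh2\lambda\ge1+72\eta^2$ and $\eta\le1$, the determinant exceeds $1+\frac{72}{41}\eta^2>\exp(\eta^2)$. It is also at most $\exp(\|T_k^{(i)}\|_F^2)$. Thus $\|T_k^{(i)}\|_F>\eta$.

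For $k>n-k$, pass to orthogonal complements. They have the same non-zero principal angles, and they evolve by $\Sigma^{-1}$. After reversing the coordinates, $\Sigma^{-1}$ is a multiple of $\Sigma$, so the example of dimension $n-k$ applies.

Finally, let $\eta\le1/2$. An $\eta$-diagonal matrix satisfies $\|T_k\|_F=\|(I+X_{11})^{-1}X_{12}\|_F\le2\eta$. Use the example with tolerance $2\eta$ and $k=\lfloor n/2\rfloor$, for which $k(n-k)\ge2n^2/9$. None of its first $\lfloor n^2/(81\eta)\rfloor$ iterates is $\eta$-diagonal.

Each example involves finitely many strict inequalities, so it survives the perturbation at the end of Section 3.5.

### 4.7 Summary

Sections 4.1, 4.5 and 4.6 establish matching upper and lower bounds.

**Theorem 4.7.1** *Let $1\le k<n$ and $0<\eta\le1$. For every real non-singular upper triangular matrix of order $n$, the infinite sequence (1.1) contains*

*(a) at most $4k(n-k)/\eta$ iterates that are not $\eta$-deflatable at $k$;*

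*(b) fewer than $60n^2/\eta$ iterates that are not $\eta$-diagonal.*

*Conversely, there are matrices of order $n$, with distinct singular values and strongly non-singular singular vector matrices, for which*

*(c) none of the first $\lfloor k(n-k)/(9\eta)\rfloor$ iterates is $\eta$-deflatable at $k$;*

*and, if $\eta\le1/2$, there are such matrices for which*

*(d) none of the first $\lfloor n^2/(81\eta)\rfloor$ iterates is $\eta$-diagonal.*

### 4.8 Consequences

The test in (b) can be evaluated from the iterate alone. If we stop as soon as it is passed, then (1.1) terminates after fewer than $60n^2/\eta$ factorisations on every non-singular input. By (4.1), the sorted diagonal then gives all singular values, including the smallest, to relative accuracy $\eta$.

The theorem counts exceptional iterates but does not say where they occur, and no bound in $n$ and $\eta$ could do so. For tiny $\tau\ne0$, the iterates of

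$$\begin{pmatrix}1&\tau\\&2\end{pmatrix}$$

stay near $\operatorname{diag}(1,2)$ for an arbitrarily long time before they move to $\operatorname{diag}(2,1)$. This is the slow convergence for badly graded matrices described in Section 3.8 of [2]. Theorem 4.7.1 shows that, in any dimension, all but $O(n^2/\eta)$ steps of such a delay are spent at iterates that already give the singular values to relative accuracy $\eta$, possibly in the wrong order.

## 5 Summary

We have strengthened the convergence theorem of Chandrasekaran and Ipsen with bounds that hold for every non-singular triangular matrix. The subspace behind each off-diagonal block travels a bounded total distance, because every step is paid for by a decrease in its angles with the dominant singular subspaces. The worst case of $\sum_i\ell_k^{(i)}$ is exactly $\pi N_k$ for each prescribed spectrum.

The worst-case number of iterations needed to pass a relative deflation test is of order $k(n-k)/\eta$ for one block, and of order $n^2/\eta$ for the whole matrix. We have not optimised the constants in these counts.

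The results concern the unshifted iteration in exact arithmetic. They do not address rounding errors, and they do not make the iteration competitive with shifted methods. We also leave open whether the total rotation $\sum_i\|Q^{(i)}-I\|_F$ is always $O(n^2)$, as the analogy with sorting by adjacent exchanges suggests.

## References

[1] R. Brockett, *Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems*, Linear Algebra Appl., 146 (1991), pp. 79–91.

[2] S. Chandrasekaran and I. Ipsen, *Analysis of a QR algorithm for computing singular values*, Research Report YALEU/DCS/RR-917, Yale University, 1992.

[3] P. Deift, T. Nanda, and C. Tomei, *Ordinary differential equations and the symmetric eigenvalue problem*, SIAM J. Numer. Anal., 20 (1983), pp. 1–22.

[4] J. Demmel and W. Kahan, *Accurate singular values of bidiagonal matrices*, SIAM J. Sci. Stat. Comput., 11 (1990), pp. 873–912.

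[5] S. Eisenstat and I. Ipsen, *Relative perturbation techniques for singular value problems*, SIAM J. Numer. Anal., 32 (1995), pp. 1972–88.

[6] M. Gu, *Subspace iteration randomization and singular value problems*, SIAM J. Sci. Comput., 37 (2015), pp. A1139–73.

[7] C. Gupta, S. Balakrishnan, and A. Ramdas, *Path length bounds for gradient descent and flow*, arXiv:1908.01089.

[8] D. Huckaby and T. Chan, *On the convergence of Stewart's QLP algorithm for approximating the SVD*, Numer. Algorithms, 32 (2003), pp. 287–316.

[9] M. Kendall, *A new measure of rank correlation*, Biometrika, 30 (1938), pp. 81–93.

[10] J. Lagarias, *Monotonicity properties of the Toda flow, the QR flow, and subspace iteration*, SIAM J. Matrix Anal. Appl., 12 (1991), pp. 449–62.

[11] R. Mathias and G. Stewart, *A block QR algorithm and the singular value decomposition*, Linear Algebra Appl., 182 (1993), pp. 91–100.

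[12] C. Pfrang, P. Deift, and G. Menon, *How long does it take to compute the eigenvalues of a random symmetric matrix?*, arXiv:1203.4635.

[13] L. Qiu, Y. Zhang, and C.-K. Li, *Unitarily invariant metrics on the Grassmann space*, SIAM J. Matrix Anal. Appl., 27 (2005), pp. 507–31.

[14] A. Saibaba, *Randomized subspace iteration: analysis of canonical angles and unitarily invariant norms*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 23–48.

[15] G. Stewart, *The QLP approximation to the singular value decomposition*, SIAM J. Sci. Comput., 20 (1999), pp. 1336–48.

[16] W. Symes, *The QR algorithm and scattering for the finite nonperiodic Toda lattice*, Physica D, 4 (1982), pp. 275–80.

[17] J. Wilkinson, *The Algebraic Eigenvalue Problem*, Oxford University Press, 1965.

[18] M. Zhao, *Element-wise convergence behavior of subspace iteration*, arXiv:2609.21540, 2026.
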